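# The Sharp Order of Error of the Invariant Statistics of Ergodic Itô Diffusions with Degenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how a coefficient error $\epsilon$ and an Euler–Maruyama step $\delta$ affect the invariant statistics of an Itô diffusion with Lipschitz drift and degenerate additive noise, under the ergodicity hypotheses of Mattingly, Stuart and Higham. In this setting Zhang, Harlim and Li stated a bound that is linear in $\epsilon$. We show that it fails in general, and that the optimal exponent is $\min\{1,\lambda/K\}$. Here $K$ is the one-sided Lipschitz constant of the drift, and $\lambda$ is the rate of return to the set where the transition density is continuous. For smooth drifts, the same exponent is the optimal order in $\delta$, so the loss of order in the classical bounds for numerical invariant measures can be real and arbitrarily large. The upper bound also covers two-point statistics, uniformly in the time lag. It is linear whenever the transition density is continuous everywhere and the Lyapunov function grows polynomially. An explicit real-analytic, everywhere hypoelliptic example shows that the growth condition cannot be dropped either.

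## 1 Introduction

A stochastic model that has been fitted to data or discretized in time is often judged by its long-time statistics. On a bounded time interval, a coefficient error $\epsilon$ and a step size $\delta$ produce an error of order $\epsilon+\delta$, provided that the noise is additive and the drift has bounded first and second derivatives. We ask how much of this order survives in the invariant statistics of a geometrically ergodic diffusion.

The known results that preserve the full order assume more than ergodicity. They use Wasserstein contraction [9, 12], a spectral gap on differentiable functions [6], decay of the derivatives of the semigroup [2], or Hörmander's condition on a torus [11]. From ergodicity alone, Shardlow and Stuart [13] and Mattingly, Stuart and Higham [10] obtain a fraction of the finite-time order. Motivated by machine learning, Zhang, Harlim and Li [15, Proposition 3.1] stated that the hypotheses of [10] give an error $O(\epsilon+\delta^\nu)$ for some $\nu\in(0,1/2)$.

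Several negative results are known in other settings. For drifts with unbounded derivatives, the Euler–Maruyama (EM) scheme may have no polynomial rate even in finite time [5]. Lyapunov conditions alone do not imply weak convergence uniformly in time [2]. Stationary measures of iterated function systems that contract on average need not be differentiable in a parameter [4]. We know of no earlier example of a loss of order under the hypotheses of [15].

We find the exact order under these hypotheses. They require a continuous transition density only on a compact set. Suppose that the process returns to such a set at exponential rate $\lambda$, and that trajectories separate at rate at most $K$. For smooth drifts we prove that the error is at most
$$C(\epsilon+\delta)^{\min\{1,\lambda/K\}},$$
and that for no pair $(\lambda,K)$ can the exponent of either $\epsilon$ or $\delta$ be increased. Thus linear dependence is guaranteed exactly when $\lambda\ge K$. The mixing rate does not enter the exponent.

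Section 2 recalls the hypotheses and defines $\lambda$. Section 3 proves the upper bound through an inequality of Doeblin–Fortet type, in the spirit of [7], and the telescoping argument of [12]. The new step derives that inequality from mere continuity of the density, with no bracket condition. Section 4 constructs diffusions in which rare excursions amplify a small error to order one. This mechanism is familiar from the bubbling of attractors [1] and the Derrida–Hilhorst singularity [3]. Here it must be made compatible with continuous densities, and the discretization error itself must trigger it. Section 5 proves the lower bounds, and Section 6 gives a summary.

## 2 Existing theory and the class of diffusions

We write $\langle x\rangle=(1+|x|^2)^{1/2}$. The positive constants $c,C$ may change from line to line and never depend on $\epsilon$ or $\delta$.

### 2.1 The ergodic Itô diffusions

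Consider
$$dX_t=b(X_t)\,dt+\sigma\,dW_t \tag{2.1}$$
on $\mathbb R^d$, where $b$ has Lipschitz constant $K_1$ and $\sigma\in\mathbb R^{d\times m}$ has rank $m$. Let $P_t$ be the transition semigroup and $\mathcal L$ the generator.

**Definition 2.1.** A compact set $S$ is a *density set* if, for each $t>0$, there is a continuous function $p_t$ on $S\times S$ such that $P_t(x,E)=\int_Ep_t(x,x')\,dx'$ for all $x\in S$ and all Borel $E\subset S$.

The following are the hypotheses of [15, Assumptions 2.2–2.4 and Theorem 2.1], which come from [10].

**Assumption 2.1.**

i. There are $a_1,d_1>0$ and a $C^2$ function $V\ge1$, tending to infinity at infinity, with $\mathcal LV\le-a_1V+d_1$.

ii. For some $\Delta>0$ and $\zeta\in(e^{-a_1\Delta/2},1)$, the set
$$S=\Big\{V\le\frac{2d_1}{a_1(\zeta-e^{-a_1\Delta})}\Big\}$$
is a density set. There is $x^*\in\operatorname{int}S$ such that, for each $r>0$, some $t>0$ satisfies $P_t(x,B_r(x^*))>0$ for all $x\in S$.

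iii. For some $\ell\ge1$,
$$c\langle x\rangle^{2\ell}\le V(x)\le C\langle x\rangle^{2\ell},\qquad|\nabla V(x)|\le CV(x)/\langle x\rangle. \tag{2.2}$$

**Theorem 2.1** ([10, Theorem 2.5]). *Under Assumption 2.1(i)–(ii), there is a unique invariant probability measure $\pi$, and $\|P_t(x,\cdot)-\pi\|_{TV}\le Ce^{-ct}V(x)$.*

The cited result concerns the times $n\Delta$. The other times follow because total variation is nonincreasing.

### 2.2 The return rate

**Definition 2.2.** Let $\lambda,K>0$. The diffusion (2.1) belongs to $\mathcal M(\lambda,K)$ if it satisfies Assumption 2.1 and the following conditions.

i. $(b(x)-b(x'))\cdot(x-x')\le K|x-x'|^2$ for all $x,x'$.

ii. There are a density set $S_\lambda$, a compact set $S_0\subset\operatorname{int}S_\lambda$, and a $C^2$ function $V_\lambda\ge1$ satisfying (2.2) for some $\ell$, such that $\mathcal LV_\lambda\le-\lambda V_\lambda$ outside $S_0$.

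For any $V$ satisfying (2.2) and any $p\ge1$, the chain rule gives
$$\mathcal LV^p\le\big(p\,\mathcal LV/V+C_p\langle x\rangle^{-2}\big)V^p. \tag{2.3}$$

**Lemma 2.1.** *A diffusion satisfying Assumption 2.1 belongs to $\mathcal M(a_1/2,K_1)$. If in addition every compact set is a density set, it belongs to $\mathcal M(\lambda,K_1)$ for every $\lambda$.*

*Proof.* For the first claim take $V_\lambda=V$, $S_\lambda=S$ and $S_0=\{V\le2d_1/a_1\}$. For the second take $V_\lambda=V^p$ with $pa_1>\lambda$ and use (2.3). ∎

### 2.3 The perturbed dynamics

**Assumption 2.2.** The drift $b_\epsilon$ is locally Lipschitz with $|b_\epsilon(x)-b(x)|\le\epsilon\langle x\rangle$, and $\sigma_\epsilon\in\mathbb R^{d\times m}$ satisfies $\|\sigma_\epsilon-\sigma\|_F\le\epsilon$.

Up to a constant factor in $\epsilon$, this includes the estimators of [15, Assumption 3.1]. Indeed, by [14, Lemma 5.4] there is an orthogonal matrix $Q$ with $\|\sigma_\epsilon Q-\sigma\|_F\le C_\sigma\|\sigma_\epsilon\sigma_\epsilon^\top-\sigma\sigma^\top\|_F$, and replacing $\sigma_\epsilon$ by $\sigma_\epsilon Q$ does not change the law of the process.

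For $\delta=0$, let $\hat X_t$, $t\geq0$, be the diffusion with coefficients $(b_\epsilon,\sigma_\epsilon)$. For $\delta>0$, let it be the EM chain
$$\hat X_{t+\delta}=\hat X_t+\delta b_\epsilon(\hat X_t)+\sigma_\epsilon(W_{t+\delta}-W_t),$$
in which case its time variable is always a multiple of $\delta$. Its transition operators are $\hat P_t$. Set
$$\eta=\begin{cases}\epsilon+\delta&\text{if }b\in C^2\text{ with bounded second derivatives},\\ \epsilon+\sqrt\delta&\text{otherwise}.\end{cases}$$

**Lemma 2.2.** *If $\hat X_0=X_0=x$, $\eta\le1$, $t\le2$ and $r\ge2$, then*
$$\|X_t\|_{L^r}+\|\hat X_t\|_{L^r}\le C_r\langle x\rangle,\qquad\|\hat X_t-X_t\|_{L^r}\le C_r\eta\langle x\rangle.$$

This is standard. Appendix A recalls the proof.

## 3 Error bounds of the invariant statistics

In this section the diffusion belongs to $\mathcal M(\lambda,K)$, and
$$\alpha=\min\{1,\lambda/K\}.$$

### 3.1 A spectral gap on Hölder functions

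For a weight $U\ge1$, define
$$|f|_U=\sup_x\frac{|f(x)|}{U(x)},\qquad[f]_U=\sup_x\sup_{0<|h|\le1}\frac{|f(x+h)-f(x)|}{|h|^\alpha U(x)},\qquad\|f\|_U=|f|_U+[f]_U.$$
We first choose a weight that improves the return rate slightly. This allows us to reach the endpoint exponent.

**Lemma 3.1.** *For every sufficiently large $p$ there are $\kappa>0$ and $\lambda'>\lambda$ such that $U=2V_\lambda-1+\kappa V_\lambda^p$ satisfies*
$$\mathcal LU\le-\lambda'U+C\mathbf 1_{S_0},\qquad P_tU^2\le e^{-ct}U^2+C,\qquad|P_tf-\pi(f)|_U\le Ce^{-ct}|f|_U. \tag{3.1}$$

*Proof.* Take $p\ge2$ so large that $V\le CV_\lambda^p$. By (2.3), $\mathcal LV_\lambda^p\le-\frac32\lambda V_\lambda^p+C'$. Choose $\kappa$ with $\kappa C'\le\lambda/2$. Outside $S_0$,
$$\mathcal LU\le-\lambda U-\tfrac\lambda2(1+\kappa V_\lambda^p).$$
Since $1+\kappa V_\lambda^p\ge cU$, the first inequality follows.

The function $U$ satisfies (2.2) with a larger $\ell$. Hence (2.3) gives $\mathcal LU^2\le-cU^2+C$, which implies the second inequality and $\pi(U^2)<\infty$. Finally, for $|f|\le U$, the Cauchy–Schwarz inequality and Theorem 2.1 give
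$$|P_tf(x)-\pi(f)|^2\le C\min\{1,e^{-ct}U(x)\}\big(e^{-ct}U^2(x)+1\big)\le Ce^{-ct}U^2(x).\qquad∎$$

The next lemma is the main step. With additive noise, moving the initial point by $h$ almost translates the solution by $h$ over a short time. On a density set, this translation can be moved from the observable onto the density.

**Lemma 3.2.** *There are $t>0$ and $\gamma\in(0,1)$ such that $[P_tf]_U\le\gamma[f]_U+C|f|_U$ for all $f$. Moreover, $\|P_sf\|_U\le C\|f\|_U$ for $s\le t$.*

*Proof.* Increments with $1/2<|h|\le1$ contribute at most $C|f|_U$, because $U(x+h)\le CU(x)$ and $P_sU\le CU$. So let $|h|\le1/2$, and let $X,X'$ solve (2.1) from $x,x+h$ with the same noise. Gronwall's inequality gives
$$|X'_t-X_t|\le e^{Kt}|h|,\qquad|X'_t-X_t-h|\le(e^{K_1t}-1)|h|. \tag{3.2}$$
For small $t$ both bounds are at most $1$. The first yields
$$|P_tf(x+h)-P_tf(x)|\le e^{\alpha Kt}[f]_U|h|^\alpha P_tU(x), \tag{3.3}$$
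which proves the second assertion of the lemma. For the first, choose a compact set $S_1$ with $S_0\subset\operatorname{int}S_1$ and $S_1\subset\operatorname{int}S_\lambda$.

*Case $x\notin S_1$.* To reach $S_0$, the process must hit $\partial S_1$ and then travel a fixed positive distance. By the strong Markov property, $\sup_{x\notin S_1}P_s(x,S_0)\to0$ as $s\to0$. Dynkin's formula and (3.1) give
$$P_tU(x)\le e^{-\lambda't}U(x)+C\int_0^tP_s(x,S_0)\,ds\le\big(e^{-\lambda't}+o(t)\big)U(x),$$
uniformly in $x\notin S_1$. Since $\alpha K\le\lambda<\lambda'$, the factor $e^{\alpha Kt}(e^{-\lambda't}+o(t))$ in (3.3) is less than $1$ for every small $t>0$.

*Case $x\in S_1$.* Put $g=f(\cdot+h)-f$ and write
$$P_tf(x+h)-P_tf(x)=\mathbb E[f(X'_t)-f(X_t+h)]+\mathbb E[g(X_t);X_t\notin S_\lambda]+\int_{S_\lambda}p_t(x,x')g(x')\,dx'.$$
By (3.2), the first two terms are bounded in absolute value by
$$[f]_U|h|^\alpha\Big(C(e^{K_1t}-1)^\alpha P_tU(x)+\big(P_tU^2(x)\,P_t(x,S_\lambda^c)\big)^{1/2}\Big).$$
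The last factor tends to $0$ with $t$, uniformly on $S_1$. Fix $t$ so that it is at most $1/4$ and the first case applies.

The family $\{p_t(x,\cdot)\mathbf 1_{S_\lambda}:x\in S_1\}$ is compact in $L^1(U\,dx')$. Each member is therefore within $1/4$ of one of finitely many functions $q_j\in C_c^\infty$. Replacing it by $q_j$ changes the third term by at most $\frac14[f]_U|h|^\alpha$, and
$$\Big|\int q_jg\,dx'\Big|=\Big|\int\big(q_j(x'-h)-q_j(x')\big)f(x')\,dx'\Big|\le C|h|\,|f|_U.$$
The increment is thus at most $(\frac12[f]_U+C|f|_U)|h|^\alpha$. ∎

**Proposition 3.1.** *For all $t\ge0$, $\|P_tf-\pi(f)\|_U\le Ce^{-ct}\|f\|_U$.*

*Proof.* We may assume $\pi(f)=0$. With $t$ from Lemma 3.2, iteration gives
$$[P_{nt}f]_U\le\gamma^n[f]_U+C\sum_{j<n}\gamma^{n-1-j}|P_{jt}f|_U.$$
This decays exponentially by (3.1). The second assertion of Lemma 3.2 covers the intermediate times. ∎

### 3.2 One-point and two-point statistics

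**Theorem 3.1.** *Let the diffusion belong to $\mathcal M(\lambda,K)$, and let $f,g$ be locally Lipschitz with gradients of at most polynomial growth. There are $C,c,q,\eta_0>0$ such that every perturbation satisfying Assumption 2.2 with $\eta\le\eta_0$ obeys*
$$|\hat P_tf(x)-\pi(f)|\le C(e^{-ct}+\eta^\alpha)\langle x\rangle^q\qquad\text{for all }t,x.$$
*The perturbed process has an invariant probability measure, and every such measure $\hat\pi$ satisfies*
$$|\hat\pi(f)-\pi(f)|+\sup_t\big|\hat\pi(g\,\hat P_tf)-\pi(g\,P_tf)\big|\le C\eta^\alpha.$$

*Proof.* Choose $p$ in Lemma 3.1 so that $\|f\|_U$ and $\|g\|_U$ are finite. For every $\varphi$ and all $x,x'$,
$$|\varphi(x)-\varphi(x')|\le\|\varphi\|_U|x-x'|^\alpha\big(U(x)+U(x')\big).$$
Lemma 2.2, together with (2.2) for $U^2$, therefore gives, for $t\le2$,
$$|(\hat P_t-P_t)\varphi|\le C\eta^\alpha\|\varphi\|_UU^2,\qquad|(\hat P_t-P_t)U^2|\le C\eta U^2. \tag{3.4}$$

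Fix $\tau\in[1,2]$, a multiple of $\delta$ if $\delta>0$. By (3.1) and (3.4), $\hat P_\tau U^2\le(e^{-c}+C\eta)U^2+C$. For small $\eta$ it follows that $\sup_t\hat P_tU^2\le CU^2$. An invariant measure exists by the Krylov–Bogoliubov theorem, and every invariant measure satisfies $\hat\pi(U^2)\le C$.

For $t=n\tau+s$ with $0\le s<\tau$,
$$(\hat P_t-P_t)f=\hat P_{n\tau}(\hat P_s-P_s)f+\sum_{j<n}\hat P_{(n-1-j)\tau}(\hat P_\tau-P_\tau)\big(P_{j\tau+s}f-\pi(f)\big).$$
Proposition 3.1 and (3.4) give
$$|(\hat P_t-P_t)f|\le C\eta^\alpha\|f\|_UU^2. \tag{3.5}$$
With (3.1), this proves the first bound. Integrating against $\hat\pi$ and letting $t\to\infty$ gives $|\hat\pi(f)-\pi(f)|\le C\eta^\alpha\|f\|_U$.

The two-point error equals
$$\hat\pi\big(g(\hat P_t-P_t)f\big)+(\hat\pi-\pi)(gP_tf).$$
Apply the preceding results to the weight $U'$ with exponent $2p$, which is comparable to $U^2$. Then $\hat\pi(U^4)\le C$, so (3.5) bounds the first term by $C\eta^\alpha$. The second is at most $C\eta^\alpha\|gP_tf\|_{U'}$, and $\|gP_tf\|_{U'}\le C\|g\|_U\|P_tf\|_U\le C$. ∎

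**Corollary 3.1.** *If Assumption 2.1 holds and the transition densities are continuous on $\mathbb R^d\times\mathbb R^d$, then Theorem 3.1 holds with $\alpha=1$.*

This follows from Lemma 2.1.

## 4 Diffusions that amplify small errors

### 4.1 The model

Let $\beta(y)$ be $-y$ or $-\tanh y$. Let $A$ be even and $B$ odd, both smooth and bounded with all their derivatives. Call $y$ *regular* if the vectors $(A^{(j)}(y),B^{(j)}(y))$, $j\ge1$, span $\mathbb R^2$. Assume that $0$ is regular and $A(0)\le0$. Define
$$\phi(w)=\sqrt{1+w^2}-1,\qquad\rho=z+\phi(w),$$
$$G(y,w)=A(y)-2w,\qquad F(y,\rho)=-2\rho+A(y)\tanh\rho+B(y).$$
For $\epsilon\in[0,1]$, consider the diffusion on $\mathbb R^3$ given by
$$dy=\beta(y)\,dt+\sqrt2\,dW,\qquad\dot w=G(y,w),\qquad\dot z=F(y,\rho)-\phi'(w)G(y,w)+\epsilon. \tag{4.1}$$
The observable will be $\rho$, which satisfies $\dot\rho=F(y,\rho)+\epsilon$. The variable $w$ serves to turn the discretization error into a forcing of one sign.

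The last equation of (4.1) can be written as
$$\dot z=-2z+2-\frac2{\sqrt{1+w^2}}+A(y)\big(\tanh\rho-\phi'(w)\big)+B(y)+\epsilon. \tag{4.2}$$
So the drift is $(\beta(y),-2w,-2z)$ plus a function that is bounded with all its derivatives. In particular, $\eta=\epsilon+\delta$ from now on.

**Lemma 4.1.**

i. *A compact set whose points all have regular $y$-coordinate is a density set.*

ii. *The drift has a unique zero $x^*_\epsilon$. For each compact set $S$ and $r>0$, there is $t>0$ such that the process started anywhere in $S$ lies in $B_r(x^*_\epsilon)$ at time $t$ with positive probability.*

iii. *For all small $\delta>0$, uniformly in $\epsilon$, the EM chain $(y_n,w_n,z_n)$ has a unique invariant probability measure $\pi^{\epsilon,\delta}$. Started at the origin, it satisfies*
$$|w_n|+|z_n|\le C,\qquad\mathbb E\cosh(y_n/2)\le C. \tag{4.3}$$

See Appendix B for the proof.

### 4.2 Bursts

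Start the EM chain at the origin. Write $\rho_n=z_n+\phi(w_n)$, $G_n=G(y_n,w_n)$ and $\Phi_n(u)=u+\delta F(y_n,u)$. Then
$$\rho_{n+1}=\Phi_n(\rho_n)+\delta\epsilon+\big[\phi(w_n+\delta G_n)-\phi(w_n)-\delta G_n\phi'(w_n)\big].$$
Since $\phi''>0$ and $w_n$ is bounded, the bracket is at least $c\delta^2G_n^2$.

We compare $\rho_n$ with the unforced sequence defined by $u_0=0$ and $u_{n+1}=\Phi_n(u_n)$, which is also bounded. Replacing $W$ by $-W$ changes the signs of $y_n$ and $u_n$, so $\mathbb Eu_n=0$. For small $\delta$ we have $\Phi_n'\ge1-C\delta>0$. Thus $D_n=\rho_n-u_n$ satisfies
$$D_n\ge0,\qquad D_{n+1}\ge(1-C\delta)D_n+\delta\epsilon+c\delta^2G_n^2,\qquad\mathbb E\rho_n=\mathbb ED_n. \tag{4.4}$$
There is no cancellation, so it suffices to find one event on which $D_n$ is large.

Fix $M>0$ and $k'>k>0$ with $\sup A\le2+2k$. Put $T=\log(1/\eta)$ and $N=\lceil1/\delta\rceil$. Given $n_0$, let
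$$n_1=n_0+\lceil3T/(M\delta)\rceil,\qquad n_2=n_1+N,\qquad n_3=n_2+\lceil T/(k\delta)\rceil.$$

**Definition 4.1.** A *burst* starts at $n_0$ if

i. $A(y_n)\le-2M$ for $n_0\le n<n_1$;

ii. $A(y_n)\ge2+k'$ for $n_2\le n<n_3$;

iii. $|B(y_n)|\le\eta^3$ for $n_0\le n<n_3$.

**Lemma 4.2.** *There is $c>0$ such that, for all small $\eta$, a burst implies $D_{n_3}\ge c$.*

*Proof.* *Step 1: the unforced sequence stays near zero.* We have
$$u_{n+1}=\Big(1-2\delta+\delta A(y_n)\frac{\tanh u_n}{u_n}\Big)u_n+\delta B(y_n),$$
and the factor in parentheses is positive. On $[n_0,n_1)$ it is at most $1-2\delta$, so $|u_n|\le1$ once $(n-n_0)\delta\ge C$. From then on $\tanh u_n/u_n\ge1/2$, and the factor is at most $1-M\delta$. Hence $|u_{n_1}|\le C\eta^3$. The factor never exceeds $1+2k\delta$, so
$$|u_n|\le C\eta^3e^{2T}=C\eta\qquad(n_1\le n\le n_3). \tag{4.5}$$

*Step 2: a separation of order $\eta$ appears.* For small $\eta$, phases (i) and (ii) each last more than $N$ steps. Let $\Sigma=\delta\sum|G_n|$, summed over $n_1-N\le n<n_2+N$. Since $N\delta\ge1$, there are $i\in[n_1-N,n_1)$ and $j\in[n_2,n_2+N)$ with $|G_i|,|G_j|\le\Sigma$. Also $|w_j-w_i|\le\Sigma$. Therefore
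$$2\le A(y_j)-A(y_i)=G_j-G_i+2(w_j-w_i)\le4\Sigma.$$
The window has duration $3N\delta\le6$, so the Cauchy–Schwarz inequality gives $\delta\sum G_n^2\ge1/24$. Iterating (4.4) over the window yields $D_{n_2+N}\ge c(\epsilon+\delta)=c\eta$.

*Step 3: the separation grows.* Choose $r>0$ with $k'':=(2+k')\operatorname{sech}^2(2r)-2>k$. For $n_2\le n<n_3$ we have $\Phi_n'\ge1+k''\delta$ on $[-2r,2r]$, and $|u_n|\le r$ by (4.5). Since $\Phi_n$ is increasing and $\delta$ is small,
$$D_{n+1}\ge\Phi_n\big(u_n+\min\{D_n,r\}\big)-\Phi_n(u_n)\ge e^{k\delta}\min\{D_n,r\}.$$
Hence $D_{n_3}\ge\min\{r,c\eta e^{T-2k}\}\ge c$. ∎

**Proposition 4.1.** *Suppose that (4.1) has a unique invariant probability measure $\pi^{\epsilon,0}$ for each $\epsilon\in[0,1]$, and write $\pi=\pi^{0,0}$. Suppose also that, for small $\eta$ with $\delta>0$, a burst starts at each sufficiently large $n_0$ with probability at least $c\eta^\nu$. Then, for all small $\epsilon,\delta\ge0$,*
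$$\pi^{\epsilon,\delta}(\rho)-\pi(\rho)\ge c(\epsilon+\delta)^\nu.$$

*Proof.* Let $\delta>0$. By (4.4) and Lemma 4.2, $\mathbb E\rho_n\ge c\eta^\nu$ for large $n$. By Lemma 4.1(iii), the time averages of the laws of the chain converge weakly to $\pi^{\epsilon,\delta}$, and $\rho_n$ is bounded. So $\pi^{\epsilon,\delta}(\rho)\ge c\eta^\nu$.

By (4.3), the measures $\pi^{\epsilon,\delta}$ are tight, and $\rho$ is uniformly bounded on their supports. By Lemma 2.2, any limit point as $\delta\to0$ is invariant for (4.1), and hence equals $\pi^{\epsilon,0}$. This extends the bound to $\delta=0$.

Finally, for $\epsilon=0$ the diffusion is symmetric under $(y,w,\rho)\mapsto(-y,w,-\rho)$. Uniqueness gives $\pi(\rho)=0$. ∎

## 5 Lower bounds for the error of the invariant statistics

### 5.1 Optimality of the exponent

No exponent above $1$ is possible. The Ornstein–Uhlenbeck process belongs to every $\mathcal M(\lambda,K)$. A constant drift error moves its mean by order $\epsilon$, and the EM scheme changes its variance by order $\delta$. It remains to treat $\lambda<K$.

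**Theorem 5.1.** *Let $0<\lambda<K$ and $\nu>\lambda/K$. There are a diffusion in $\mathcal M(\lambda,K)$ with $d=3$ and $m=1$, and a smooth Lipschitz observable $f$, with the following properties. The drift is smooth, with bounded derivatives of every order. For $b_\epsilon=b+\epsilon e_3$, $\sigma_\epsilon=\sigma$ and all small $\epsilon,\delta\ge0$, the perturbed process has a unique invariant probability measure, and*
$$\pi^{\epsilon,\delta}(f)-\pi(f)\ge c(\epsilon+\delta)^\nu.$$

*Proof.* We use (4.1) with $\beta(y)=-y$ and $f=\rho$, and rescale space and time.

*Step 1: parameters.* Let $S$ be the ball in Assumption 2.1(ii) for $V=1+|x|^2$, $a_1=2$, $d_1=6$ and any admissible $\Delta,\zeta$. Let $H$ be the monic Hermite polynomial of degree $2\ell$, so that $H''-yH'=-2\ell H$. Take $\ell$ so large that the largest zero $y_*$ of $H$ exceeds the radius of $S$. For example, $\Delta=1$, $\zeta=1/2$ and $\ell=4$ will do.

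Since $\nu>\lambda/K$, there is $\lambda_0<2\ell$ with $K_0:=\lambda_0K/\lambda>2\ell/\nu$. Choose $k,k',\mu_+$ with
$$2\ell/\nu<k<k'<\min\{K_0,2k\},\qquad2\ell<\mu_+<\nu k.$$

For a bounded open interval $I$, let
$$\mu(I)=\inf_{0\neq\psi\in C_c^\infty(I)}\frac{\int\psi'^2e^{-y^2/2}\,dy}{\int\psi^2e^{-y^2/2}\,dy}$$
be the principal Dirichlet eigenvalue of $-\partial_y^2+y\partial_y$. On $(y_*,\infty)$, the function $H$ has quotient $2\ell$ and vanishes at $y_*$. Approximating it by compactly supported functions, we find $\theta>0$ and $\bar y$ such that
$$I_+=(y_*+6\theta,\bar y)\quad\text{satisfies}\quad\mu(I_+)<\mu_+.$$
Let $I_-=(y_*+4\theta,y_*+5\theta)$. Fix $\mu_->\mu(I_-)$, and take $M$ so large that
$$3\mu_-/M+\mu_+/k\le\nu. \tag{5.1}$$

Finally, choose smooth compactly supported functions, $A$ even and $B$ odd, such that:

- $A=-y^2$ and $B=y$ for $|y|\le y_*+2\theta$;
- $B=0$ for $|y|\ge y_*+3\theta$;
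- $A=-2M$ on $I_-$, $A=2+k'$ on $I_+$, and $A\le2+k'$ everywhere.

Every $y$ with $|y|\le y_*+2\theta$ is regular, because $(-2y,1)$ and $(-2,0)$ are independent.

*Step 2: the one-sided Lipschitz constant and Assumption 2.1.* The Jacobian of the drift is bounded and lower triangular. Its diagonal entries are $-1$, $-2$ and $-2+A\operatorname{sech}^2\rho\le k'$. In the coordinates $x=(y,sw,s^2z)$ the off-diagonal entries are $O(s)$. For small $s>0$, the one-sided Lipschitz constant is therefore at most $K_0$.

By (4.2), the drift in these coordinates is $(-x_1,-2x_2+O(s),-2x_3+O(s))$, uniformly in $x$ and $\epsilon\in[0,1]$. For small $s$ its inner product with $x$ is at most $1-|x|^2$, so $\mathcal LV\le-2V+6$. By Lemma 4.1, $S$ is a density set, and $x^*_\epsilon=(0,0,s^2\epsilon/2)\in\operatorname{int}S$ has the required accessibility. Thus Assumption 2.1 holds for every $\epsilon\in[0,1]$, and the invariant measures are unique.

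*Step 3: the return rate.* Let $\tilde H$ be smooth and positive, with $\tilde H=H$ for $|y|\ge y_*+\theta$. Let $Z=(1+w^2+z^2)^\ell$. By (4.2),
$$\mathcal LZ=-4\ell Z+O(Z^{1-1/(2\ell)})\le-2\ell Z+C.$$
For $\Lambda>0$, the function $V_{\lambda_0}=\Lambda\tilde H(y)+Z$ satisfies (2.2). When $|y|\ge y_*+\theta$,
$$\mathcal LV_{\lambda_0}+\lambda_0V_{\lambda_0}\le-(2\ell-\lambda_0)\Lambda H(y_*+\theta)+C,$$
which is negative for large $\Lambda$. Fix such a $\Lambda$. When $|y|\le y_*+\theta$, the left side is at most $C_\Lambda-(2\ell-\lambda_0)Z$, which is negative once $Z$ exceeds some $R$. Take
$$S_0=\{|y|\le y_*+\theta,\ Z\le R\},\qquad S_{\lambda_0}=\{|y|\le y_*+2\theta,\ Z\le R+1\}.$$
The second set is a density set by Lemma 4.1. So the diffusion belongs to $\mathcal M(\lambda_0,K_0)$.

*Step 4: the probability of a burst.* Let $J,J'$ be nondegenerate compact subintervals of a bounded open interval $I$. For the Ornstein–Uhlenbeck process $y(t)$, set
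$$q_t=\inf_{y\in J}\mathbb P^y\big(y(t')\in I\text{ for all }t'\le t,\ y(t)\in\operatorname{int}J'\big)>0.$$
This event is open in path space, and the interpolated EM chain converges in law as $\delta\to0$, along any convergent sequence of initial points. The corresponding infimum for $\lceil t/\delta\rceil$ steps of the chain therefore has lower limit at least $q_t$. We draw two conclusions for small $\delta$.

(a) From $J$, the chain reaches $J'$ at step $N$ without leaving $I$, with probability at least $c$.

(b) If $\mu>\mu(I)$, then from $J$ the chain stays in $I$ up to any time $t$ with probability at least $ce^{-\mu t}$.

For (b), take $J'=J$. The eigenfunction expansion of the killed semigroup gives $t_0$ with $q_{t_0}>e^{-\mu t_0}$. Now apply the Markov property to blocks of $\lceil t_0/\delta\rceil$ steps.

By (4.3), $y_{n_0-N}$ lies in a fixed compact interval with probability at least $1/2$. Use (a) to enter the middle third of $I_-$ at $n_0$, and (b) to stay in $I_-$ until $n_1$. Next use (a), with $I=(y_*+3\theta,\bar y)$ and $J=\overline{I_-}$, to enter the middle third of $I_+$ at $n_2$. Then use (b) to stay in $I_+$ until $n_3$. This produces a burst. By (5.1), its probability is at least
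$$c\exp(-3\mu_-T/M-\mu_+T/k)\ge c\eta^\nu,$$
so Proposition 4.1 gives the lower bound.

*Step 5: rescaling time.* Multiply the drift by $\lambda/\lambda_0$ and $\sigma$ by $(\lambda/\lambda_0)^{1/2}$. The result belongs to $\mathcal M(\lambda,K)$. The EM scheme commutes with linear changes of coordinates, so the rescalings only multiply $\epsilon$ and $\delta$ by constants. ∎

**Corollary 5.1.** *The linear bound of [15, Proposition 3.1] does not hold under its stated assumptions. No fixed positive power of $\epsilon$, or of $\delta$, bounds the error for all diffusions satisfying Assumption 2.1.*

*Proof.* The exponent $\nu$ in Theorem 5.1 can be arbitrarily small. In [15], $\epsilon$ is defined as $\|\sigma_\epsilon\sigma_\epsilon^\top-\sigma\sigma^\top\|_2$. To match this convention, use the coefficients $(1+\epsilon')b_\epsilon$ and $(1+\epsilon')^{1/2}\sigma$, where $\epsilon'=\epsilon/\|\sigma\sigma^\top\|_2$. They satisfy [15, Assumption 3.1], and this time change leaves $\pi^{\epsilon,0}$ unchanged. A small multiple of $f$ is an admissible observable in [15]. Letting $n\to\infty$ in the cited proposition would give $|\pi^{\epsilon,0}(f)-\pi(f)|\le C\epsilon$, contradicting Theorem 5.1. ∎

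### 5.2 An analytic hypoelliptic example

Corollary 3.1 uses both global continuity of the density and the growth condition (2.2). Theorem 5.1 shows that the first is needed. We now show that the second is needed as well.

**Theorem 5.2.** *There is an absolute constant $C_0$ with the following property. For $\Gamma\ge26$, consider (4.1) with*
$$\beta(y)=-\tanh y,\qquad A(y)=-\Gamma\cos y,\qquad B(y)=ye^{-y^2}.$$
*The drift is real analytic, with bounded derivatives of every order. The diffusion satisfies Hörmander's condition everywhere and Assumption 2.1(i)–(ii). Nevertheless, for all small $\epsilon,\delta\ge0$,*
$$\pi^{\epsilon,\delta}(\rho)-\pi(\rho)\ge c(\epsilon+\delta)^{C_0/\Gamma}.$$

*Proof.* No nontrivial linear combination of $A$ and $B$ is constant. By analyticity every $y$ is regular, which gives Hörmander's condition (see Appendix B). The function $V=\cosh(y/2)+w^2+z^2$ satisfies $\mathcal LV\le-V/8+d_1$. Enlarging $d_1$ puts $x^*_\epsilon$ in $\operatorname{int}S$. By Lemma 4.1, Assumption 2.1(i)–(ii) holds for each $\epsilon\in[0,1]$.

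Take $M=\Gamma/4$, $k=\Gamma/2-1$ and $k'=\Gamma\cos1-2>k$. Let $a_-$ be a minimum point of $A$ in $[2\sqrt T+1,2\sqrt T+8]$, and let $a_+$ be the next maximum point. Within distance $1$ of $a_-$ we have $A\le-2M$, and within distance $1$ of $a_+$ we have $A\ge2+k'$. For $y\ge a_--1$,
$$|B(y)|\le e^{-3y^2/4}\le\eta^3.$$

Suppose that $|y_n-a|\le1/2$ and $|a-a'|\le4$. Consider the event that the next $N$ iterates stay within distance $1$ of the segment from $a$ to $a'$, and end within $1/2$ of $a'$. Without drift, its probability is at least an absolute constant $p_1>0$. The drift is bounded by $1$ and $N\delta\le2$, so the Girsanov density that removes it has second moment at most $e$. By the Cauchy–Schwarz inequality, the event has probability at least $p_0=p_1^2/e$.

We concatenate such blocks, with endpoints in $n_1+N\mathbb Z$. By (4.3), the first block starts in a fixed compact interval with probability at least $1/2$. It takes $O(\sqrt T)$ blocks to reach $a_-$. We then use $3T/M+O(1)$ blocks to stay there until $n_1$, one block to move to $a_+$, and $T/k+O(1)$ blocks to stay there until $n_3$.

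For small $\eta$ this makes at most $16T/\Gamma$ blocks. A burst therefore has probability at least $\frac12\eta^{C_0/\Gamma}$, where $C_0=16\log(1/p_0)$. Proposition 4.1 completes the proof. ∎

### 5.3 Remarks on the lower bounds

The gap in [15] lies in its Proposition 2.1. That statement is drawn from [12, Corollary 3.4], which requires a small one-step error for all measurable $|f|\le V$. In [15], the one-step error is controlled only for locally Lipschitz $f$. The telescoping sum applies this control to $P_tf$, whose Lipschitz constant is not controlled by geometric ergodicity. Our Proposition 3.1 supplies the missing estimate when $\lambda\ge K$.

The examples do not contradict the two-point bound [15, Proposition 3.2], which additionally assumes the linear response hypotheses of [6]. Theorem 3.1 gives a two-point bound without those hypotheses.

For the drift error alone, two dimensions suffice. The pair $(y,\rho)$ solves a closed equation, and Steps 2, 3 and 5 in the proof of Theorem 5.1 apply to it with $w$ deleted. Dimension two is minimal, because Corollary 3.1 applies when $d=m=1$.

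## 6 Summary

Under the standard ergodicity hypotheses for degenerate additive noise, the optimal order of the invariant statistics in the coefficient error is $\min\{1,\lambda/K\}$. For smooth drifts, it is also the optimal order of the EM scheme. A drift estimate can therefore be accurate to $\epsilon$ in every $C^j$ norm while its invariant statistics err by an arbitrarily small power of $\epsilon$. Linear accuracy is restored by globally continuous transition densities together with a Lyapunov function of polynomial growth, and neither condition suffices alone.

Two questions remain. For a drift that is only Lipschitz, our bound in the step size is $\delta^{\alpha/2}$, and we do not claim that this is optimal. Also, the exponent is sharp over the class $\mathcal M(\lambda,K)$, but we have not determined the exponent of an individual diffusion.

## Appendix A. Proof of Lemma 2.2

The moment bounds follow from the uniform linear growth of $b$ and $b_\epsilon$. Let $\underline s=\delta\lfloor s/\delta\rfloor$, with $\underline s=s$ if $\delta=0$. Then
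$$\hat X_t-X_t=\int_0^t\big[b(\hat X_{\underline s})-b(X_{\underline s})\big]ds+\int_0^t(b_\epsilon-b)(\hat X_{\underline s})\,ds+(\sigma_\epsilon-\sigma)W_t-\int_0^t\big[b(X_s)-b(X_{\underline s})\big]ds.$$
In $L^r$, the second and third terms are $O(\epsilon\langle x\rangle)$, and the last integral is $O(\sqrt\delta\langle x\rangle)$. If $b\in C^2$ has bounded second derivatives, Itô's formula turns the last integral into
$$\int_0^t(\underline s+\delta-s)\big[\mathcal Lb(X_s)\,ds+\nabla b(X_s)\sigma\,dW_s\big],$$
which is $O(\delta\langle x\rangle)$ in $L^r$. Gronwall's inequality finishes the proof. ∎

## Appendix B. Proof of Lemma 4.1

Denote the drift of (4.1) by $(b_1,b_2,b_3)$. By (4.2), for $j\ge1$,
$$\partial_y^j(b_2,b_3)=\big(A^{(j)},\ A^{(j)}(\tanh\rho-\phi'(w))+B^{(j)}\big). \tag{B.1}$$

(i) The points with regular $y$ form an open set $O$. By (B.1), $\partial_y$ and its iterated brackets with the drift span $\mathbb R^3$ at each point of $O$. By the backward and forward equations, the transition kernel is a distributional solution of
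$$(\mathcal L_x+\mathcal L^*_{x'}-2\partial_t)p=0.$$
This operator is $\partial_y^2+\partial_{y'}^2$ plus a vector field and a function, and the three vector fields generate a Lie algebra of full rank on $(0,\infty)\times O\times O$. Hörmander's theorem [8] says that distributional solutions of such an equation are smooth there. Since the kernel is weakly continuous in $(t,x)$, this smooth function is its density for every $t>0$ and $x\in O$.

(ii) A zero of the drift must have $y=0$, $w=A(0)/2$ and $F(0,\rho)+\epsilon=0$. The last equation has exactly one solution, since $\partial_\rho F(0,\rho)\le-2$. Steer $y$ to $0$ in unit time and hold it there. The solution then converges to $x^*_\epsilon$, uniformly over compact sets of initial points. The claim follows because the solution depends continuously on the driving path and Wiener measure has full support.

(iii) Both $w_n$ and $z_n$ satisfy recursions of the form $v_{n+1}=(1-2\delta)v_n+O(\delta)$, so they are bounded. For either choice of $\beta$,
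$$\mathbb E[\cosh(y_{n+1}/2)\mid y_n]=e^{\delta/4}\cosh\frac{y_n+\delta\beta(y_n)}2\le(1-c\delta)\cosh(y_n/2)+C\delta.$$
This gives (4.3) and the existence of an invariant measure.

For uniqueness, regard $y_1,y_2,\dots$ as controls. Any finite number of them have a positive continuous joint density. Setting them to $0$ drives the chain to $x^*_\epsilon=(0,w^*,z^*)$. So every neighborhood of this point is reached with positive probability from every initial state.

Starting from $x^*_\epsilon$, we have
$$\partial_{y_i}(w_3,z_3)=\delta\,\partial_y(b_2,b_3)(y_i,w^*,z^*)+O(\delta^2),\qquad i=1,2.$$
Since $0$ is regular, there are $y_1,y_2$ at which $(A',B')$ takes independent values. By (B.1), the map $(y_1,y_2,y_3)\mapsto(y_3,w_3,z_3)$ is a local diffeomorphism there for small $\delta$. By the inverse function theorem, the three-step transition probabilities from a neighborhood of $x^*_\epsilon$ all dominate one nonzero measure.

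Every invariant probability measure thus dominates a positive multiple of that measure. Distinct ergodic measures are mutually singular, so the invariant measure is unique. ∎
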